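# The Laplace Cusp of Optimal Convex Combinations of Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which kernel is learned when a regularization functional is minimized over the convex hull of all Gaussian kernels, and the data are increasingly many values of a smooth function on a smooth convex body in $\mathbb R^d$. We show that the small bandwidths become uniformly distributed, so that every limiting kernel has the profile $1-\gamma t+o(t)$ of a Laplace kernel. The slope $\gamma$ is positive for an open and dense set of targets. For a homogeneous polynomial of degree $\ell$ on the unit ball it equals $\ell\,\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d+1}2))$. Consequently, even for $m$ equally spaced values of the function $f(x)=x$, the number of Gaussians in an optimal kernel grows faster than $\log m$. The proof magnifies the optimality conditions and shows that their scale invariant limit has only one solution.

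## 1 Introduction

The choice of a kernel can be left to the data by treating it as one more variable in the regularization functional [8, 11]. Given examples $\{(x_j,y_j):j\in\mathbb N_m\}$ and $\mu>0$, one minimizes

$$Q_\mu(g,K)=\sum_{j\in\mathbb N_m}(y_j-g(x_j))^2+\mu\|g\|_K^2\tag{1}$$

over $g$ in the reproducing kernel Hilbert space (RKHS) of $K$ and over $K$ in a convex set $\mathcal K$. Argyriou, Micchelli and Pontil [2] studied sets generated by a continuum of basic kernels. Their Theorem 4 concerns the kernels

$$K(x,x')=k(\|x-x'\|),\qquad k(t)=\int_{[0,\infty]}e^{-t^2/\sigma^2}dp(\sigma),\tag{2}$$

where $p$ is any probability measure, and asserts that some optimal $p$ has at most $m+1$ atoms.

In this paper we ask *where these atoms go* as the sample fills a domain. One might expect a smooth target to be fitted by a few wide Gaussians. We find instead that, generically, the atoms spread uniformly over the small bandwidths. For instance, if the target is any homogeneous polynomial of degree $\ell\ge1$ on the unit ball, every limit of optimal kernels satisfies

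$$k(t)=1-\ell\kappa_d\,t+o(t),\qquad \kappa_d:=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}.\tag{3}$$

Thus the criterion assembles, out of analytic kernels, the cusp of a Laplace kernel $e^{-\gamma\|x-x'\|}$.

Learning with Gaussians of variable width has mainly been analyzed through error bounds for the learned function, see [17, 18]. The learned kernel itself has been studied for finitely many basic kernels [3], and for the smoothness parameter of Matérn-type families under other criteria [4, 6]. In the latter setting, likelihood and cross-validation estimates do not asymptotically undersmooth the target [6], in contrast to (3). Boundary effects for a fixed kernel are classical [5], and the case for choosing rough kernels over the Gaussian is made in [7]. We know of no published description of the limit of the optimal kernels (2).

Several tools are borrowed from partial differential equations. Our use of inward perturbations follows Savaré [15], the boundary term produced by dilations is analogous to that in the Pohozaev identity of Ros-Oton and Serra [13], and we pass to the limit with Wigner measures [10].

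In Section 2 we fix notation and obtain the order of magnitude of $1-k(t)$. That estimate would still allow the bandwidths to form a geometric progression. In Section 3 we exclude this by a monotonicity formula (Lemma 3), prove the limit law (Theorem 1) and study the slope (Theorem 2). These results use only the optimality conditions and the convergence of the learned function in a suitable norm. In Section 4 we verify this convergence for (1), with exact or noisy data (Theorem 3).

## 2 Background and Notation

Throughout, $\mathcal X$ is a compact convex subset of the closed unit ball of $\mathbb R^d$ which contains the ball of radius $R_0>0$ about the origin. Its boundary is $C^1$, with outer unit normal $\mathbf n$. The target is a nonzero $f\in C^\infty(\mathcal X)$, extended smoothly to $\mathbb R^d$. We write $(\cdot,\cdot)$ for the Euclidean inner product, $Dv(x):=(x,\nabla v(x))$, and $|v|_j$ for the $L^2(\mathcal X)$ norm of the derivatives of order $j$. We set $N:=d+2$. Constants $C$ may depend on $\mathcal X$, $f$ and fixed auxiliary objects, and $A\asymp B$ means $C^{-1}B\le A\le CB$.

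Let $G_\sigma(x,x'):=e^{-\|x-x'\|^2/\sigma^2}$, where $G_0$ is the delta kernel and $G_\infty=1$. For a finite signed measure $b$ we put
$$\langle b,v\rangle:=\int v\,db,\qquad G_\sigma b:=\int G_\sigma(\cdot,x')db(x'),\qquad\|b\|_\sigma^2:=\langle b,G_\sigma b\rangle.$$
The last quantity is continuous in $\sigma\in[0,\infty]$. Let $\hat b(\zeta):=\int e^{-i(\zeta,x)}db(x)$ and $\rho_\sigma(\tau):=(4\pi)^{-d/2}\sigma^de^{-\sigma^2\tau^2/4}$, and abbreviate $\rho_\sigma(\|\zeta\|)$ to $\rho_\sigma(\zeta)$. For $0<\sigma<\infty$,

$$G_\sigma b(x)=\int e^{i(\zeta,x)}\hat b(\zeta)\rho_\sigma(\zeta)d\zeta,\qquad\|b\|_\sigma^2=\int|\hat b|^2\rho_\sigma\,d\zeta.\tag{4}$$

Let $\mathcal C$ be the set of finite signed measures on $\mathcal X$ with $\|b\|_\sigma\le1$ for all $\sigma$. For a bounded Borel function $v$ we define

$$\|v\|_{\mathcal K}:=\sup\{\langle b,v\rangle:b\in\mathcal C\},\tag{5}$$

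which is a dual form of the norm associated with kernel learning in [12]. It dominates $\sup_{\mathcal X}|v|$, since $\mathcal C$ contains the Dirac measures. The image of $b\in\mathcal C$ under a translation or homothety is again in $\mathcal C$, provided it is supported in $\mathcal X$. Taking $\sigma=1/R$ in (4) gives

$$\int_{\|\zeta\|\le R}|\hat b|^2d\zeta\le CR^d,\qquad b\in\mathcal C,\ R>0.\tag{6}$$

We call $(c,\nu)$ an *optimal pair* if $c\in\mathcal C$, $\nu$ is a finite nonzero positive measure on $[0,\infty]$, and $\|c\|_\sigma=1$ on the support of $\nu$. With it we associate
$$r:=\nu([0,\infty]),\qquad p:=\nu/r,\qquad g:=\int G_\sigma c\,d\nu(\sigma)$$
and the profile $k$ in (2). By the Cauchy–Schwarz inequality $\|G_\sigma c\|_{\mathcal K}\le1$, so $\|g\|_{\mathcal K}=\langle c,g\rangle=r$.

This definition restates the optimality conditions of [2]. For (1), with distinct inputs and $y\neq0$, they arise as follows. The minimum over $g$ is $\mu(y,(K_{\mathbf x}+\mu I)^{-1}y)$, where $K_{\mathbf x}$ is the Gram matrix. Let $p$ minimize this expression, put $u:=(K_{\mathbf x}+\mu I)^{-1}y$, and identify vectors with measures on the inputs. Differentiation toward $G_\sigma$ gives $\|u\|_\sigma^2\le r^2:=(u,K_{\mathbf x}u)$, with equality on the support of $p$. Hence $(c,\nu)=(u/r,rp)$ is an optimal pair, $g$ is the learned function, and

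$$y-I_{\mathbf x}(g)=\mu rc,\qquad I_{\mathbf x}(g):=(g(x_j):j\in\mathbb N_m).\tag{7}$$

For a smooth vector field $\mathbf v$ and $0<\sigma<\infty$, symmetrization gives

$$\langle b,(\mathbf v,\nabla G_\sigma b)\rangle=-\sigma^{-2}\iint(\mathbf v(x)-\mathbf v(x'),x-x')\,G_\sigma(x,x')\,db(x)db(x').\tag{8}$$

When $\mathbf v(x)=x$ this equals $-\frac\sigma2\frac d{d\sigma}\|b\|_\sigma^2$. Therefore an optimal pair satisfies

$$\langle c,DG_\sigma c\rangle=0,\qquad\sigma\in\operatorname{supp}\nu,\ \sigma>0.\tag{9}$$

The following estimates are proved in the appendix.

**Lemma 1.** *Let $v,\chi$ be smooth functions, $\mathbf v$ a smooth vector field and $0<\sigma<\infty$.*

*(a) If $0<h\le1$ then $\|v\|_{\mathcal K}\le C(h^{-d/2}|v|_0+h^{N-d/2}|v|_N)$.*

*(b) For every finite signed measure $b$, multi-index $\alpha$, $\theta\in[\frac12,1]$ and $w\in\mathbb R^d$,*
$$\|\chi\cdot(\partial^\alpha G_\sigma b)(\theta\,\cdot+w)\|_{\mathcal K}\le C_\alpha\|\chi\|_{C^N(\mathcal X)}\,\sigma^{-|\alpha|}\|b\|_\sigma .$$

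*(c) If $b\in\mathcal C$ then $\|\chi b\|_\sigma\le C\|\chi\|_{C^N(\mathcal X)}$ and $|\langle b,(\mathbf v,\nabla G_\sigma b)\rangle|\le C_{\mathbf v}$.*

Fix a smooth even probability density $\phi$ supported in the interior of $\mathcal X$, and define
$$T_av(x):=\int v((1-a)x+az)\phi(z)dz,\qquad S(a):=\int\min(1,a^2/\sigma^2)\,d\nu(\sigma).$$
Convexity of $\mathcal X$ gives $\|T_av\|_{\mathcal K}\le\|v\|_{\mathcal K}$ for $0\le a\le\frac12$. Note also that $r(1-k(a))\asymp S(a)$ and $rp([0,a])\le S(a)$.

**Lemma 2.** *For every optimal pair and $0<a\le\frac12$ we have $\langle c,g-T_ag\rangle\asymp S(a)$.*

*Proof.* For $\sigma\in\operatorname{supp}\nu$ let $\Phi(a):=\langle c,T_aG_\sigma c\rangle$. It suffices to show that $1-\Phi(a)\asymp\min(1,a^2/\sigma^2)$. If $\sigma=0$ then $\Phi(a)=0$, and if $\sigma=\infty$ then $\Phi(a)=1$. Otherwise $|\Phi|\le1$, $\Phi(0)=1$, $\Phi'(0)=0$ by (9), and $|\Phi''|\le C\sigma^{-2}$ by Lemma 1(b). This proves the upper bound.

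By (4) and the Cauchy–Schwarz inequality,
$$\Phi(a)^2\le\|c\|^2_{\sigma/(1-a)}\int\hat\phi(a\zeta)^2|\hat c|^2\rho_\sigma\,d\zeta .$$
Since $|\hat c|^2\rho_\sigma$ is a probability density, it follows that
$$1-\Phi(a)\ge\tfrac12(1-\Phi(a)^2)\ge C^{-1}\int\min(1,a^2\|\zeta\|^2)\,|\hat c|^2\rho_\sigma\,d\zeta .$$
By (6), this density gives mass at most $\frac12$ to the ball $\|\zeta\|\le\epsilon/\sigma$ for a fixed small $\epsilon$. The lower bound follows. □

## 3 Characterization of the Limiting Kernel

We first solve the problem which will arise when the optimality conditions are magnified at $\sigma=0$. It resembles the condition for a maximum likelihood mixture [9]. However, the underlying measure $d\tau/\tau^2$ is infinite, and the usual concavity argument for uniqueness involves divergent integrals.

**Lemma 3.** *Let $\lambda$ be a positive measure on $(0,\infty)$ such that*
$$\int\min(1,t^2/\sigma^2)\,d\lambda(\sigma)\asymp t,\qquad t>0.\tag{10}$$
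*Then $\bar\rho(\tau):=\int\rho_\sigma(\tau)d\lambda(\sigma)\asymp\tau^{-d-1}$. Suppose further that, for some $A>0$,*
$$A\int_0^\infty\frac{\rho_\sigma(\tau)}{\bar\rho(\tau)}\frac{d\tau}{\tau^2}\le1,\qquad\sigma>0,\tag{11}$$
*with equality on the support of $\lambda$. Then $d\lambda=\beta\,d\sigma$, where $\beta:=\sqrt\pi\kappa_dA/2$.*

*Proof.* We use the variables $s=\log\sigma$ and $z=-\log\tau$, and let $\Lambda$ be the measure $d\lambda(\sigma)/(\beta\sigma)$ in the variable $s$. (For the first assertion any $\beta>0$ will do.) Consider the probability densities
$$\varphi_j(u):=\frac{\exp(ju-e^{2u}/4)}{2^{j-1}\Gamma(j/2)},\qquad\text{which satisfy}\qquad\varphi_j'=j(\varphi_j-\varphi_{j+2}),$$
and define
$$H(z):=\int\varphi_{d+1}(s-z)d\Lambda(s),\qquad\tilde H(z):=\int\varphi_{d+2}(s-z)d\Lambda(s).$$

By (10), $\Lambda$ has uniformly bounded mass on unit intervals. Applying (10) at $t/L$, $t$ and $Lt$ gives $\lambda((t/L,Lt])\ge t(C^{-1}-2C/L)$, so the mass of $\Lambda$ is also bounded below on intervals of some fixed length. Hence $H\asymp1$ and $H$ is Lipschitz. As $H(z)$ is a constant multiple of $\tau^{d+1}\bar\rho(\tau)$, the first assertion follows.

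With our choice of $\beta$, the left side of (11) is
$$F(s):=\int\varphi_d(s-z)\frac{dz}{H(z)}.$$
On the support of $\Lambda$ we have $F=1$ and $F'=0$, and so

$$\int\varphi_{d+2}(s-z)\frac{dz}{H(z)}=F(s)-\frac{F'(s)}d=1,\qquad s\in\operatorname{supp}\Lambda.\tag{12}$$

Next we express $\tilde H$ through $H$. Let $\psi$ be the probability density on $(0,\infty)$ proportional to $e^{-(d+2)v}(1-e^{-2v})^{-1/2}$. The substitution $w^2=e^{2v}-1$ shows that
$$\varphi_{d+2}(u)=\int_0^\infty\varphi_{d+3}(u+v)\psi(v)dv.$$
Insert $\varphi_{d+3}=\varphi_{d+1}-\varphi'_{d+1}/(d+1)$, integrate by parts in $v$, and integrate against $\Lambda$. We obtain
$$\tilde H(z)=H(z)+\int_0^\infty\big(H(z)-H(z-v)\big)\eta(v)dv,\qquad\eta:=-\frac{\psi'}{d+1}-\psi .$$
The function $\eta$ is *positive*, because $-\psi'\ge(d+2)\psi$, and $\int v\eta(v)dv<\infty$. From $1-w\le-\log w$ we conclude that

$$\frac{\tilde H(z)}{H(z)}-1\le\int_0^\infty\big(\log H(z)-\log H(z-v)\big)\eta(v)dv.\tag{13}$$

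Now introduce the locally finite signed measure
$$d\Pi(s,z):=\frac{\varphi_d(s-z)}{H(z)}\,ds\,dz+\Big(\varphi_{d+1}(s-z)-\frac{\varphi_{d+2}(s-z)}{H(z)}\Big)d\Lambda(s)\,dz .$$
By (12) its $s$-marginal is $F\,ds$. Its $z$-marginal is $(1/H+H-\tilde H/H)\,dz$. Define
$$J(t):=\int(\mathbf 1_{z\le t}-\mathbf 1_{s\le t})\,d\Pi+\int_0^\infty\eta(v)\int_{t-v}^t\log H(z)\,dz\,dv .$$
The first integrand vanishes unless $t$ lies between $s$ and $z$, and the $\varphi_j$ decay exponentially. Hence both integrals converge absolutely and $J$ is bounded. The two marginals, together with (13) and $F\le1$, give the monotonicity formula

$$J(t_2)-J(t_1)\ge\int_{t_1}^{t_2}\Big(H+\frac1H-2\Big)dz\ge0,\qquad t_1<t_2.\tag{14}$$

In particular, $H+1/H-2$ is integrable on $\mathbb R$. Consequently, for any vague limit of the translates $\Lambda(\cdot+t)$ as $t\to\pm\infty$, the corresponding function $H$ is identically one. By uniqueness of the Laplace transform, such a limit is Lebesgue measure.

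The number $J(t)$ is the value at $0$ of the function $J$ built from $\Lambda(\cdot+t)$. These translates converge vaguely to Lebesgue measure, which has no atoms, and their functions $H$ converge locally uniformly to one. The tails of the integrals defining $J$ are uniformly small. Therefore $J$ has the *same* limit at $+\infty$ and at $-\infty$. Now (14) forces $H\equiv1$, so $\Lambda$ is Lebesgue measure. □

We come to the main result. Since $[0,\infty]$ is compact, its assumption of weak convergence always holds along a subsequence.

**Theorem 1.** *Let $(c_n,\nu_n)$ be optimal pairs with $\|g_n-f\|_{\mathcal K}=O(h_n)$, where $0<h_n\to0$. Suppose that $p_n$ converges weakly to a measure $p$ with profile $k$. Then there is a $\gamma\ge0$ such that, as $t\downarrow0$,*

$$k(t)=1-\gamma t+o(t),\qquad p([0,t])=\frac{\gamma t}{\sqrt\pi}+o(t).\tag{15}$$

*Moreover, whenever $t_n\to0$ and $t_n/h_n\to\infty$,*

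$$\frac{1-k_n(t_n)}{t_n}\to\gamma,\qquad\frac{p_n([0,t_n])}{t_n}\to\frac\gamma{\sqrt\pi}.\tag{16}$$

*Every limit point $P$ of $P_n:=\langle c_n,Df\rangle$ satisfies*

$$\kappa_dP\le\gamma\|f\|_{\mathcal K}\le\kappa_dP/R_0.\tag{17}$$

*If $\gamma=0$ then $1-k(t)=O(t^2)$.*

*Proof.* We begin with some reductions. Both $r_n$ and $\langle c_n,f\rangle$ tend to $\|f\|_{\mathcal K}>0$. Since $f-T_af=aDf+O(a^2)$ in $C^N(\mathcal X)$, Lemma 2 gives

$$S_n(a)\asymp\langle c_n,g_n-T_ag_n\rangle=aP_n+O(a^2+h_n),\qquad0<a\le\tfrac12.\tag{18}$$

In particular $S_n(a)\le C(a+h_n)$ for all $a>0$.

For a smooth vector field $\mathbf v$, set $E_n(\sigma):=\langle c_n,(\mathbf v,\nabla G_\sigma c_n)\rangle$ for $\sigma>0$, $E_n(0):=0$, and
$$B_n(\mathbf v):=\langle c_n,(\mathbf v,\nabla f)\rangle-\int E_n\,d\nu_n .$$
This sequence is bounded, by Lemma 1(c). Fix smooth fields $\mathbf v_i$ which converge uniformly to $\mathbf n$ on $\partial\mathcal X$. Every subsequence has a further one along which $P_n$ tends to some $P$ and $B_n(\mathbf v_i)$ converges for each $i$.

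It suffices to work along such a subsequence and prove (16), with $\gamma$ independent of $(t_n)$, together with the last two assertions. Indeed, given $t_i\downarrow0$, choose increasing indices $n_i$ with $h_{n_i}\le t_i^2$ and $|k_{n_i}(t_i)-k(t_i)|\le t_i^2$. Then (16) yields the first part of (15). The second follows in the same way at continuity points of $p$, and then everywhere by monotonicity. Thus $\gamma$ is determined by $p$, and (16) holds for the whole sequence.

By (18), $P\ge0$. If $P=0$, then (18) gives all the assertions with $\gamma=0$. So let $P>0$ and fix $(t_n)$. We may pass to further subsequences, provided that the value of $\gamma$ we find does not depend on them.

*Step 1: magnification.* Define $\lambda_n(\cdot):=t_n^{-1}\nu_n(t_n\,\cdot)$. The bound on $S_n$ gives
$$\lambda_n([0,\epsilon])\le C\epsilon+o(1),\qquad\int_{\sigma>R}\sigma^{-2}d\lambda_n\le C/R\quad(R\ge1).$$
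We may therefore assume that $\lambda_n\to\lambda$ vaguely on $(0,\infty)$. The same bounds show that

$$\int_{[0,\infty]}\Phi_n\,d\lambda_n\to\int\Phi\,d\lambda\tag{19}$$

whenever $|\Phi_n(\sigma)|\le C\min(1,\sigma^{-2})$ and $\Phi_n$ converges locally uniformly on $(0,\infty)$ to a continuous $\Phi$. By (18) and (19), $\lambda$ satisfies (10).

By Lemma 4 in the appendix, we may also assume that there is a positive measure $W$ on $\mathcal X\times\mathbb R^d$ such that

$$W_n(q):=\iint q(x,\zeta)e^{i(\zeta,x)/t_n}\hat c_n(\zeta/t_n)\,d\zeta\,dc_n(x)\to\int q\,dW,\tag{20}$$

uniformly for $q$ in compact subsets of the Schwartz space. Since $x\in\mathcal X$, we omit cutoffs in $x$. As $W_n(\rho_\sigma)=\|c_n\|^2_{t_n\sigma}$, we obtain

$$\int\rho_\sigma\,dW\le1\quad(\sigma>0),\qquad\text{with equality on }\operatorname{supp}\lambda.\tag{21}$$

Hence $W(\|\zeta\|\le R)\le CR^d$. In particular $W$ does not charge $\{\zeta=0\}$, and $\int\min(1,\|\zeta\|^2)\bar\rho\,dW<\infty$ by the first part of Lemma 3.

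*Step 2: the structure of $W$.* For $u\in\mathbb R^d$ let $O_u$ consist of the interior of $\mathcal X$ and the boundary points where $(u,\mathbf n(x))<0$. This set is relatively open in $\mathcal X$. Let $\chi$ be smooth with $\mathcal X\cap\operatorname{supp}\chi\subseteq O_u\cap O_{u'}$, and put
$$U_av(x):=\chi(x)\big(v(x+au+au')-v(x+au)-v(x+au')+v(x)\big).$$
For small $a$, all four arguments lie in $\mathcal X$ whenever $x\in\mathcal X\cap\operatorname{supp}\chi$, by compactness and convexity. Lemma 1(c) therefore gives $|\langle c_n,U_av\rangle|\le C\|v\|_{\mathcal K}$. Since $\langle c_n,U_af\rangle=O(a^2)$, we have
$$t_n^{-1}\langle c_n,U_{t_n}g_n\rangle=O(t_n+h_n/t_n)\to0 .$$
The left side equals $\int\Phi_nd\lambda_n$, where
$$\Phi_n(\sigma):=\langle c_n,U_{t_n}G_{t_n\sigma}c_n\rangle .$$
Lemma 1(b) and the preceding bound show that $|\Phi_n(\sigma)|\le C\min(1,\sigma^{-2})$. For $0<\sigma<\infty$ we have $\Phi_n(\sigma)=W_n\big(\chi(e^{i(u,\zeta)}-1)(e^{i(u',\zeta)}-1)\rho_\sigma\big)$. Thus (19), (20) and Fubini's theorem yield

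$$\int\chi(x)(e^{i(u,\zeta)}-1)(e^{i(u',\zeta)}-1)\,\bar\rho\,dW=0.\tag{22}$$

Disintegrate $\bar\rho\,dW=dW_x(\zeta)\,d\omega(x)$, where $\omega$ is finite and $\int\min(1,\|\zeta\|^2)dW_x=1$. The function
$$\Psi_x(u):=\int(1-\cos(u,\zeta))\,dW_x(\zeta)$$
is continuous, even and nonnegative. The real part of (22) shows that $\Psi_x(u+u')=\Psi_x(u)+\Psi_x(u')$ for $\omega$-almost every $x\in O_u\cap O_{u'}$. We apply this to all rational $u,u'$ and use continuity.

At an interior point, $\Psi_x$ would be additive and even, hence zero, contrary to the normalization of $W_x$. So $\omega$ is carried by $\partial\mathcal X$. At almost every boundary point, $\Psi_x$ is linear and nonnegative on the half-space $(u,\mathbf n(x))\le0$, and so it is a multiple of
$$|(u,\mathbf n(x))|=\frac2\pi\int_0^\infty\big(1-\cos(u,\tau\mathbf n(x))\big)\frac{d\tau}{\tau^2}.$$
By uniqueness in the Lévy–Khintchine formula [14, Theorem 8.1], $\Psi_x$ determines the even part of $W_x$. Hence there is a finite positive measure $\Theta$ on $\partial\mathcal X$ such that

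$$\int q\,\bar\rho\,dW=\frac2\pi\int_{\partial\mathcal X}\int_0^\infty q(x,\tau\mathbf n(x))\frac{d\tau}{\tau^2}\,d\Theta(x)\tag{23}$$

for every nonnegative or integrable $q$ which is even in $\zeta$.

*Step 3: the structure of $\lambda$.* With $q=\rho_\sigma/\bar\rho$ in (23), condition (21) becomes (11) with $A=2\Theta(\partial\mathcal X)/\pi$. This number is positive because equality is attained. Lemma 3 gives
$$d\lambda=\pi^{-1/2}\kappa_d\,\Theta(\partial\mathcal X)\,d\sigma.$$
Now apply (19) to $1-e^{-1/\sigma^2}$, whose Lebesgue integral is $\sqrt\pi$, and to continuous approximations of $\mathbf 1_{[0,1]}$. We obtain (16) with

$$\gamma=\kappa_d\,\Theta(\partial\mathcal X)/\|f\|_{\mathcal K}.\tag{24}$$

*Step 4: independence of the scale.* For a smooth field $\mathbf v$ let
$$Z_av(x):=-a^{-1}\int v((1-a)x+az)\,(\mathbf v(x),\nabla\phi(z))\,dz .$$
For smooth $v$ this is $(\mathbf v,T_a\nabla v)$. In general $|\langle c_n,Z_av\rangle|\le Ca^{-1}\|v\|_{\mathcal K}$, by Lemma 1(c). Hence $\langle c_n,Z_{t_n}g_n\rangle=\langle c_n,(\mathbf v,\nabla f)\rangle+o(1)$. This means that $B_n(\mathbf v)=\int\Phi_nd\lambda_n+o(1)$, where now
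$$\Phi_n(\sigma):=t_n\big(\langle c_n,Z_{t_n}G_{t_n\sigma}c_n\rangle-E_n(t_n\sigma)\big).$$

These functions are uniformly bounded. Applying Lemma 1(b) to the derivative of $(\mathbf v,T_a\nabla G_{t_n\sigma}c_n)$ with respect to $a$, we also get $|\Phi_n(\sigma)|\le C\sigma^{-2}$. Furthermore $t_nE_n\to0$ uniformly, so
$$\Phi_n(\sigma)=W_n\big(i(\mathbf v,\zeta)e^{-i(\zeta,x)}\hat\phi\rho_\sigma\big)+o(1).$$
Taking real parts and using (19), (20) and (23), we find that
$$\lim_nB_n(\mathbf v)=\frac2\pi\int_{\partial\mathcal X}(\mathbf v,\mathbf n)\int_0^\infty\sin\big(\tau(x,\mathbf n)\big)\hat\phi(\tau\mathbf n)\frac{d\tau}\tau\,d\Theta .$$
Here $\sin(\tau(x,\mathbf n))\hat\phi(\tau\mathbf n)=\int\sin(\tau(x-z,\mathbf n))\phi(z)dz$, and $(x-z,\mathbf n(x))>0$ on the support of $\phi$. The inner integral is therefore an average of Dirichlet integrals, each equal to $\pi/2$. We conclude that

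$$\lim_nB_n(\mathbf v)=\int(\mathbf v,\mathbf n)\,d\Theta.\tag{25}$$

Thus $\Theta(\partial\mathcal X)=\lim_i\lim_nB_n(\mathbf v_i)$, which depends neither on $(t_n)$ nor on the further subsequences. By (24), the same is true of $\gamma$.

Finally, for $\mathbf v(x)=x$ equation (9) gives $B_n(\mathbf v)=P_n$, so $P=\int(x,\mathbf n)d\Theta$. Since $R_0\le(x,\mathbf n(x))\le1$, we obtain (17). In particular $\gamma>0$ in the present case. □

The case $\gamma=0$ does occur: $(\delta_0,\delta_1)$ is an optimal pair with $g(x)=e^{-\|x\|^2}$. We show next that it is exceptional.

**Theorem 2.** *In Theorem 1, $\gamma$ is positive whenever*
$$\|f-aDf\|_{\mathcal K}<\|f\|_{\mathcal K}\quad\text{for some }a>0.\tag{26}$$
*This condition holds on an open and dense subset of $C^\infty(\mathcal X)$, which contains all nonconstant affine functions and all nonconstant homogeneous polynomials. If $\mathcal X$ is the unit ball and $f$ is a homogeneous polynomial of degree $\ell$, then $\gamma=\ell\kappa_d$.*

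*Proof.* We have $aP_n\ge\langle c_n,f\rangle-\|f-aDf\|_{\mathcal K}$, so (26) and (17) give $\gamma>0$. If $f$ is homogeneous of degree $\ell$ then $Df=\ell f$. Hence $P=\ell\|f\|_{\mathcal K}$, and the last assertion is (17) with $R_0=1$. For $\ell\ge1$, (26) holds with $a=1/\ell$. If $f$ is affine and nonconstant then $\|f-Df\|_{\mathcal K}=|f(0)|<\max_{\mathcal X}|f|\le\|f\|_{\mathcal K}$. Openness follows from Lemma 1(a).

To prove density, suppose that (26) fails throughout a nonempty open set. Write $f_\theta(x):=f(\theta x)$. There are then a nonempty open set $\mathcal U$ and $0<\theta_0<1$ such that (26) fails for $f_\theta$ whenever $f\in\mathcal U$ and $\theta_0\le\theta\le1$. Since $f_{\theta(1-a)}=f_\theta-aDf_\theta+O(a^2)$, the Lipschitz function $\theta\mapsto\|f_\theta\|_{\mathcal K}$ has nonpositive derivative almost everywhere. So $\|f\|_{\mathcal K}\le\|f_{\theta_0}\|_{\mathcal K}$. It follows that the supremum defining $\|f\|_{\mathcal K}$ is approached by measures $b_i\in\mathcal C$ supported in $\theta_0\mathcal X$.

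Choose a unit vector $u$ and a smooth $\chi\ne0$ supported in $\operatorname{int}\mathcal X\setminus\theta_0\mathcal X$. Let $\chi_R(x):=\chi(x)\cos(R(u,x))$, regarded also as a measure. Let $\epsilon_R$ be the supremum of $|\langle b,G_\sigma\chi_R\rangle|$ over all $\sigma$ and all $b\in\mathcal C$ supported in $\theta_0\mathcal X$. Every derivative of $G_\sigma$ is bounded on $\theta_0\mathcal X\times\operatorname{supp}\chi$, uniformly in $\sigma$. Integration by parts and Lemma 1(a), applied on $\theta_0\mathcal X$, show that $\epsilon_R=O(R^{-j})$ for every $j$.

For real $s$ we have $\|b_i+s\chi_R\|_\sigma\le1+|s|\epsilon_R+Cs^2$. Pairing with $f$, and letting $i\to\infty$ and then $s\to0$, we get
$$\Big|\int\chi_Rf\,dx\Big|\le\epsilon_R\|f\|_{\mathcal K},\qquad f\in\mathcal U.$$
Fix $f\in\mathcal U$. For some $j$ and all large $R$, the function $f+R^{-j}\chi_R$ is also in $\mathcal U$. The two resulting inequalities imply $R^{-j}\int\chi_R^2dx\le C\epsilon_R$, which is false for large $R$. □

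**Corollary 1.** *Suppose that $\gamma>0$ in Theorem 1.*

*(a) The spectral density of the limiting kernel is asymptotic, at infinity, to that of $e^{-\gamma\|x-x'\|}$. Its RKHS on $\mathcal X$ is the Sobolev space $H^{(d+1)/2}(\mathcal X)$.*

*(b) The cardinality of $\operatorname{supp}p_n$, divided by $\log(1/h_n)$, tends to infinity.*

*(c) If $\mathcal X=-\mathcal X$ and $f$ is odd, then $p$ is carried by a sequence of atoms $\sigma_1>\sigma_2>\cdots\to0$ with $\sigma_{j+1}/\sigma_j\to1$.*

*Proof.* (a) By (15) we have $p(\{0\})=0$, and integration by parts gives
$$\int\rho_\sigma(\tau)dp(\sigma)\sim\frac\gamma{\sqrt\pi}\int_0^\infty\rho_\sigma(\tau)d\sigma=\frac{\gamma\,\Gamma((d+1)/2)}{\pi^{(d+1)/2}}\,\tau^{-d-1},\qquad\tau\to\infty,$$
as for the Laplace kernel. The density is decreasing in $\tau$. So the kernel is the sum of one with spectral density $\asymp(1+\tau)^{-d-1}$, whose RKHS is the stated Sobolev space, and one with compactly supported spectral measure, whose RKHS consists of smooth functions.

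(b) For each $\epsilon>0$ there is an $L$ such that, for large $n$, $p_n$ charges every interval $(t,(1+\epsilon)t]$ with $Lh_n\le t\le1/L$. Otherwise (16) would fail along a subsequence. The lower limit of the ratio is thus at least $1/\log(1+\epsilon)$.

(c) Let $b_n\in\mathcal C$ be the odd part of $c_n$. Odd and even measures are orthogonal with respect to each $G_\sigma$, so
$$\int\|b_n\|_\sigma^2d\nu_n=\langle b_n,g_n\rangle=\langle c_n,f\rangle+o(1)=r_n+o(1).$$
As functions of $\sigma^{-2}$, the $\|b_n\|_\sigma^2$ are entire and locally uniformly bounded, by Lemma 1(a) applied in each variable of the kernel. A subsequence converges to an entire function. This function vanishes at $0$, because $b_n$ has total mass zero. By the last display and $\|b_n\|_\sigma\le1$, it equals $1$ at $\sigma^{-2}$ for every nonzero $\sigma\in\operatorname{supp}p$. Hence the support can accumulate only at $0$, and the rest follows from (15). □

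Part (c) shows that the agreement with the Laplace kernel is in general only asymptotic, since the mixing measure of that kernel has a density.

## 4 Convergence for the Square Loss

It remains to verify the hypothesis of Theorem 1 for the minimizers of (1). We write $y=I_{\mathbf x}(f)+\xi$ and measure the noise by $M:=\max_\sigma\|\xi\|_\sigma$.

**Theorem 3.** *There are positive constants $A,C,h_0$, depending only on $\mathcal X$ and $f$, with the following property. Suppose that $h\le h_0$, that every closed ball of radius $h$ centered in $\mathcal X$ contains at least $m_0\ge1$ inputs, and that $AM\le\mu\le m_0h$. Then every minimizer of (1) satisfies $\|g-f\|_{\mathcal K}\le Ch$.*

*Proof.* Put $e:=g-f$ and $E:=\|I_{\mathbf x}(e)\|$, and let $A\ge1$. Pairing (7) with $e$ gives

$$r\langle c,e\rangle+E^2/\mu\le A^{-1}\|e\|_{\mathcal K}.\tag{27}$$

Since $\langle c,e\rangle\ge r-\|f\|_{\mathcal K}$ and $\|e\|_{\mathcal K}\le r+\|f\|_{\mathcal K}$, we obtain $r\le C$ and $E^2\le Cm_0h$. Hence $|e|\le C\sqrt h$ at some input within distance $h$ of a maximizer of $|f|$. As $r\ge\sup_{\mathcal X}|g|$, it follows that $r\asymp1$ for small $h$, with constants independent of $A$.

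For $0<a\le\frac12$, split $e=w_a+g_a$ with $g_a:=\int_{[0,a]}G_\sigma c\,d\nu$. The derivative bounds (31) in the appendix and the inequality $N-d/2\ge2$ give
$$\|g_a\|_{\mathcal K}+a^{-d/2}|g_a|_0+a^{N-d/2}|w_a|_N\le C(S(a)+a).$$
Applying Lemma 1(a) to $w_a$, we get

$$\|e\|_{\mathcal K}\le C(a^{-d/2}|e|_0+S(a)+a).\tag{28}$$

The same lemma gives $\|T_ae\|_{\mathcal K}\le Ca^{-d/2}|e|_0$, since $|T_ae|_j\le Ca^{-j}|e|_0$. So, by Lemma 2,
$$C^{-1}S(a)\le\langle c,e\rangle+Ca+Ca^{-d/2}|e|_0.$$
We insert (27) and (28) and fix $A$ large enough to absorb the resulting multiple of $S(a)$. This yields

$$S(a)+E^2/\mu\le C(a+a^{-d/2}|e|_0).\tag{29}$$

Next take a maximal $3h$-separated subset of $\mathcal X$. In the ball of radius $h$ about each of its points, select the input where $|e|$ is least. The resulting set $\mathbf z$ is $h$-separated, has fill distance at most $4h$, and satisfies $\|I_{\mathbf z}(e)\|\le E/\sqrt{m_0}$. For $\sigma\le h$ the Gram matrix of $G_\sigma$ on $\mathbf z$ has bounded row sums. By the Cauchy–Schwarz inequality $\|I_{\mathbf z}(G_\sigma c)\|\le C$, and so $\|I_{\mathbf z}(g_h)\|\le CS(h)$. Theorem 4(b) in the appendix, applied to $w_h$, now gives

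$$h^{-d/2}|e|_0\le C\big(E/\sqrt{m_0}+S(h)+h\big)\le C\big(E^2/\mu+S(h)+h\big),\tag{30}$$

where we used $E/\sqrt{m_0}\le E^2/\mu+\mu/m_0$.

Take $a=Lh$ in (29). Since $S$ is nondecreasing, (30) shows that
$$S(h)+E^2/\mu\le CLh+CL^{-d/2}\big(S(h)+E^2/\mu+h\big).$$
A fixed large $L$ gives $S(h)+E^2/\mu\le Ch$. The result follows from (30) and (28) with $a=h$. □

### 4.1 Two Examples

Let $\mathcal X=[-1,1]$ and $f(x)=x^\ell$ with $\ell\ge1$. Take $m$ equally spaced inputs, exact outputs and any $0<\mu\le1/m$. Theorem 3 applies with $h=2/m$ and $m_0=1$. Every weak limit has $\gamma=\ell$, so no subsequence is needed. For *every* choice of optimal kernels,
$$k_m(t)=1-(\ell+o(1))\,t\qquad\text{as }t\to0\text{ and }mt\to\infty,$$
and the number of atoms divided by $\log m$ tends to infinity.

The slope is unchanged by random sampling and noise. Let $f$ be a homogeneous polynomial of degree $\ell$, and let the inputs be independent and uniform in the unit ball. Let the $\xi_j$ be i.i.d., centered, of finite variance and independent of the inputs. The off-diagonal terms of $\|\xi\|_\sigma^2$ belonging to different pairs are uncorrelated, so
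$$\mathbb E\Big(\sigma\frac d{d\sigma}\|\xi\|_\sigma^2\Big)^2\le Cm^2\min(\sigma^d,\sigma^{-4}).$$
Integrating the square root against $d\sigma/\sigma$ gives $\mathbb EM^2\le Cm$; compare the chaos bounds of [17].

Suppose that $\mu/\sqrt m\to\infty$ and $\mu/m\to0$. By Markov's inequality and the Chernoff bound on an $h/2$-net, the hypotheses of Theorem 3 hold with probability tending to one, for $h$ a large multiple of $(\mu/m)^{1/(d+1)}$ and $m_0\asymp mh^d$. Therefore $(1-k_m(t_m))/t_m\to\ell\kappa_d$ in probability whenever $t_m\to0$ and $t_m/h\to\infty$. In dimensions one, two and three, this slope is $\ell$, $2\ell/\pi$ and $\ell/2$.

## 5 Conclusion

We have determined the short-range form of the kernel selected from the convex hull of all Gaussians. For a generic smooth target it is that of a Laplace kernel, and formulas (24) and (25) express its slope through a measure on the boundary of the input domain.

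Our proof uses convexity, a $C^1$ boundary and the availability of all bandwidths. It gives no rate in (15), and it does not decide whether the limiting kernel is unique at large distances. The exact growth of the number of atoms also remains open: it is faster than $\log m$ in our first example, while $m+1$ atoms always suffice [2].

## A Appendix

We use two facts about Sobolev spaces on bounded Lipschitz domains, taken from [16, Ch. VI] and [1, Theorem 4.1] respectively.

**Theorem 4.** *(a) Every $v\in H^N(\mathcal X)$ has an extension $\tilde v$ with $\|\tilde v\|_{L^2(\mathbb R^d)}\le C|v|_0$ and $\|\tilde v\|_{H^N(\mathbb R^d)}\le C(|v|_0+|v|_N)$.*

*(b) If $h$ is small and every point of $\mathcal X$ is within distance $h$ of the finite set $\mathbf z\subset\mathcal X$, then $|v|_0\le C(h^{d/2}\|I_{\mathbf z}(v)\|+h^N|v|_N)$ for every $v\in H^N(\mathcal X)$.*

We also use the existence of Wigner measures, see [10] and [19, Chs. 4–5]. For a Schwartz function $q$ on $\mathbb R^{2d}$, write
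$$\mathrm{Op}_a(q)u(x):=(2\pi)^{-d}\int q(x,a\zeta)e^{i(\zeta,x)}\hat u(\zeta)d\zeta .$$

**Theorem 5.** *For $0<a\le1$, the norm of $\mathrm{Op}_a(q)$ on $L^2(\mathbb R^d)$ is bounded by a fixed Schwartz seminorm of $q$. If $u_n$ is bounded in $L^2(\mathbb R^d)$ and $t_n\to0$, there are a subsequence and a finite positive measure $W_0$ such that $\int\overline{u_n}\,\mathrm{Op}_{t_n}(q)u_n\,dx\to\int q\,dW_0$ for every Schwartz function $q$.*

**Lemma 4.** *If $c_n\in\mathcal C$ and $t_n\to0$, then along a subsequence (20) holds for a positive measure $W$ on $\mathcal X\times\mathbb R^d$, uniformly on compact subsets of the Schwartz space.*

*Proof.* Let $\Delta$ be the Laplacian. By (6), the functions $u_n:=t_n^{d/2}(1-t_n^2\Delta)^{-d}c_n$ are bounded in $L^2$. The Leibniz rule gives
$$\begin{aligned}(2\pi)^{-d}W_n(q)&=\int u_n\,(1-t_n^2\Delta)^d\,\mathrm{Op}_{t_n}(q)\,(1-t_n^2\Delta)^du_n\,dx\\&=\int u_n\,\mathrm{Op}_{t_n}\big((1+\|\zeta\|^2)^{2d}q\big)u_n\,dx+O(t_n).\end{aligned}$$
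So we may take $dW=(2\pi)^d(1+\|\zeta\|^2)^{2d}dW_0$. The functionals $W_n$ are bounded by a single Schwartz seminorm, which gives the uniformity. They vanish when $q$ vanishes on $\mathcal X\times\mathbb R^d$, which gives the support. □

**Proof of Lemma 1.** (a) Let $b\in\mathcal C$. Summing (6) over dyadic shells gives $\int|\hat b|^2(1+h\|\zeta\|)^{-2N}d\zeta\le Ch^{-d}$. By Parseval's formula and the Cauchy–Schwarz inequality,
$$|\langle b,v\rangle|\le Ch^{-d/2}\big(\|\tilde v\|_{L^2}+h^N\|\tilde v\|_{H^N}\big),$$
and Theorem 4(a) applies.

(b) From (4), the Cauchy–Schwarz inequality bounds $\partial^\alpha G_\sigma b$ uniformly by $C\sigma^{-|\alpha|}\|b\|_\sigma$, and Plancherel's theorem bounds it in $L^2(\mathbb R^d)$ by $C\sigma^{d/2-|\alpha|}\|b\|_\sigma$. Thus, on every ball $B$ of radius one,

$$\|\partial^\alpha G_\sigma b\|_{L^2(B)}\le C_\alpha\min(1,\sigma)^{d/2}\sigma^{-|\alpha|}\|b\|_\sigma.\tag{31}$$

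The claim follows from the Leibniz rule and part (a) with $h=\min(1,\sigma)$.

(c) By part (b),
$$\|\chi b\|_\sigma^2=\langle b,\chi\,G_\sigma(\chi b)\rangle\le C\|\chi\|_{C^N(\mathcal X)}\|\chi b\|_\sigma,$$
which is the first bound. For the second, we may assume that $\mathbf v$ has compact support and write $\partial_j\mathbf v_l(x)=\int e^{i(\theta,x)}A_{jl}(\theta)d\theta$, where $\mathbf v_l$ is the $l$-th component and the $A_{jl}$ are Schwartz functions. Express $\mathbf v(x)-\mathbf v(x')$ as an integral along the segment from $x'$ to $x$, and use
$$\sigma^{-2}u_ju_l\,e^{-\|u\|^2/\sigma^2}=\big(\tfrac{\sigma^2}4\partial_j\partial_l+\tfrac12\delta_{jl}\big)e^{-\|u\|^2/\sigma^2}.$$
Then (8) becomes
$$-\sum_{j,l}\int_0^1\!\!\int A_{jl}(\theta)\Big\langle b,\;e^{is(\theta,\cdot)}\big(\tfrac{\sigma^2}4\partial_j\partial_l+\tfrac12\delta_{jl}\big)G_\sigma\big(e^{i(1-s)(\theta,\cdot)}b\big)\Big\rangle\,d\theta\,ds .$$
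Part (b) and the first bound, applied to real and imaginary parts, show that the bracket is at most $C(1+\|\theta\|)^{2N}$ in modulus. The integral is therefore bounded independently of $b$ and $\sigma$. □
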